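# Minimum Fuel Powered Descent over a Shallow Glide Slope: Finitely Many Arcs, and Polynomial Time Away from Exceptional Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum fuel pinpoint landing in continuous time, with exact mass depletion, nonconvex thrust bounds, free time of flight, and a circular glide slope cone. We assume three explicit inequalities, which hold if the slope is shallow and the weight stays strictly inside the throttle range. For every initial state interior to the set from which landing is possible with fuel to spare, we prove that each optimal trajectory has finitely many arcs. Their number is uniformly bounded on compact sets of such states that avoid a closed exceptional set of measure zero. For each such compact set there is an algorithm that attains the global optimum, with fuel error and state constraint errors at most $2^{-L}$, in time polynomial in $L$. The degree of the polynomial depends on the set and is not estimated.

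## Nomenclature

| | |
|---|---|
| $a_v,\ a_h$ | vertical (first) component and horizontal part of $a\in\mathbb R^3$ |
| $a\wedge b$ | vertical component of $a\times b$ |
| $c,\ C$ | positive constants that may change from line to line |
| $e$ | thrust direction |
| $g$ | gravity vector $(-g_0,0,0)$ |
| $h$ | height above the glide slope cone |
| $K,\ K^*$ | glide slope cone and its dual |
| $m,\ r,\ T_c$ | mass, position, and net thrust |
| $p,\ \lambda,\ \nu$ | primer vector, mass costate, and state constraint multiplier |
| $S$ | switching function |
| $V(x)$ | minimum fuel from the initial state $x=(r_0,\dot r_0)$ |
| $\Gamma$ | slack variable for the thrust magnitude |
| $\tau$ | time to go |

## I. Introduction

Powered descent guidance must bring a lander to rest at a given point with the least fuel, and it must do so with a predictable amount of computation. Açıkmeşe and Ploen [1] addressed both demands by relaxing the lower thrust bound and passing to a second-order cone program, which is solvable in polynomial time.

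That guarantee concerns a substitute for the landing problem. The mass-dependent thrust bounds are replaced by Taylor polynomials, the control is restricted to a finite basis, and the constraints are imposed at nodes. The time of flight is then found by a line search, whose efficiency rests on observed unimodality. Refining the grid does not give a polynomial bound for the original problem, because an error that decays as a power of the step calls for exponentially many nodes in the number of digits.

Later work has extended the relaxation [2] and introduced higher-order bases [3]. Constraints between nodes can be enforced by a local method [4], or exactly for a given piecewise constant parameterization of a linear system [5]. To our knowledge, none of these methods computes the global optimum of the original problem in time polynomial in the number of digits.

The main obstacle is that the form of the solution is unknown once the glide slope is active. Vertical landing was solved by Meditch [6]. Leparoux, Hérissé, and Jean [7] proved that the throttle is max-min-max or max-singular-max under glide slope and pointing constraints. They bounded the number of contacts with the state constraint for flat ground and constant mass, and suggested that this should generalize. Frenkel and Shaferman [8] treat a pyramid with a quadratic cost. Finiteness is not automatic in such problems: a third-order state constraint can be touched infinitely often [9], and the general theory of second-order optimality conditions assumes finitely many junctions [10]. A circular cone adds curvature, and the target is its singular vertex.

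We prove two results for the problem of [1] with the glide slope as its state constraint. Both assume the inequalities (2) below, which the Mars lander of [1] satisfies, and an initial state interior to the set from which landing is possible with fuel to spare.

1) Every optimal trajectory consists of finitely many arcs of two explicit kinds. Their number is uniformly bounded on compact sets of initial states that avoid an exceptional set (Theorem 1). At every exceptional state, position, velocity, and gravity are coplanar.

2) On each such compact set, the global optimum can be computed to $L$ digits in time polynomial in $L$ (Theorem 2). The thrust bounds hold exactly, and the state constraints hold within $2^{-L}$ at all times.

The second result is a statement about complexity. Its constants come from compactness arguments, and we do not propose the algorithm for flight. The method also bounds the number of contacts for one regular second-order state constraint in any analytic Hamiltonian system (Theorem 3).

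The proof bounds the multiplier at the vertex, excludes degenerate contacts through a monotonicity property of angular momentum, and shows that contacts can occur on only boundedly many time scales. Several tools are borrowed. The convexity of the primer magnitude and the argument for a flat boundary come from [7]. Noetherian arguments were used to count switchings by Sussmann [11], and the form used here is the Bautin ideal [12]. The closest analog of Theorem 3 that we know concerns geodesics around an analytic obstacle [13], where the constraint has order one.

Section II states the problem. Section III bounds the multipliers, and Sec. IV counts the arcs. Section V gives the algorithm, Sec. VI treats other second-order constraints, and Sec. VII concludes.

## II. Problem Formulation

Let $\gamma\in(0,\pi/4)$ be the elevation of the glide slope, and set $k=\tan\gamma$,

$$\Psi(r)=r_v-k\|r_h\|,\qquad K=\{r:\Psi(r)\ge0\},\qquad K^*=\{n:\|n_h\|\le kn_v\}.$$

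The constants $\alpha>0$, $0<\rho_1<\rho_2$, and $0<m_{\rm dry}<m_{\rm wet}$ are fixed.

*Problem 1:* Given $x=(r_0,\dot r_0)$, minimize the fuel $m_{\rm wet}-m(t_f)$ over $t_f$ and measurable $T_c$, subject to

$$\begin{gathered}\ddot r=g+T_c/m,\qquad \dot m=-\alpha\|T_c\|,\qquad \rho_1\le\|T_c\|\le\rho_2,\qquad r(t)\in K,\\ (r,\dot r)(0)=x,\qquad m(0)=m_{\rm wet},\qquad (r,\dot r)(t_f)=0,\qquad m(t_f)\ge m_{\rm dry}.\end{gathered}\tag{1}$$

*Problem 2:* This is the relaxation of [1], in which $\dot m=-\alpha\Gamma$, $\|T_c\|\le\Gamma$, and $\rho_1\le\Gamma\le\rho_2$.

In both problems $t_f\le(m_{\rm wet}-m_{\rm dry})/(\alpha\rho_1)$. Problem 2 has an optimal solution whenever it is feasible, by Filippov's theorem [14]. We denote its value by $V(x)$.

Let $\mathcal D$ be the interior of the set of states from which Problem 1 is feasible with $m(t_f)>m_{\rm dry}$. For $x\in\mathcal D$, the point $r_0$ is interior to $K$. Throughout Secs. III–V we assume

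$$\rho_1<m_{\rm dry}g_0\cos\gamma,\qquad \rho_2\tan\gamma<m_{\rm dry}g_0,\qquad \rho_2\cos2\gamma>m_{\rm wet}g_0\cos\gamma.\tag{2}$$

The last inequality implies $\rho_2>m_{\rm wet}g_0$.

*Remark 1:* If $\rho_1<m_{\rm dry}g_0$ and $\rho_2>m_{\rm wet}g_0$, then (2) holds for all small $\gamma$. For the example of [1], where $\gamma=4$ deg, the inequalities read $4972<5572$, $927<5586$, and $13129>7053$, in newtons. □

## III. Extremals and Their Multipliers

From now on, functions are written in terms of $\tau=t_f-t$, and a prime denotes $d/d\tau$. Thus $r(0)=r'(0)=0$, $r''=g+T_c/m$, and $m'=\alpha\Gamma$. Put $h=\Psi(r)$. A *contact* is a time $\tau>0$ with $h(\tau)=0$.

An *extremal* is a feasible trajectory of Problem 2 with initial state in $\mathcal D$, together with a continuous $p$ and a Lipschitz $\lambda$, not both identically zero, such that $\lambda(0)\ge0$ and the following hold.

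1) On $(0,t_f)$, $dp'=n\,d\nu$, where $\nu\ge0$ is a locally finite measure, $n\in K^*$, $n_v=1$, and $n\cdot r=0$.

2) Almost everywhere, $\lambda'=-\alpha\,p\cdot T_c/m^2$, and $(T_c,\Gamma)$ maximizes $p\cdot T_c/m-\lambda\Gamma$.

3) With $S=\|p\|/m-\lambda$, almost everywhere

$$-p'\cdot r'+p\cdot r''-\lambda\Gamma=-p'\cdot r'+p\cdot g+\max\{\rho_1S,\rho_2S\}=0.\tag{3}$$

We normalize by $\lambda(0)+\int\|p\|\,d\tau=1$. Where $p\ne0$, we have $T_c=\Gamma e$ with $e=p/\|p\|$. The extremal is *normal* if $\lambda(0)>0$ and *abnormal* otherwise. The *exceptional set* $\mathcal E\subset\mathcal D$ consists of the initial states of abnormal extremals.

For each $\xi\in K$ the function $\xi\cdot p$ is convex, so $\tau p'\to0$ as $\tau\to0$. Taking limits in (3) shows that $p\cdot g+\max\{\rho_1S,\rho_2S\}=0$ wherever $r'=0$, including $\tau=0$. At such times

$$(\rho_2/m_{\rm wet}-g_0)\|p\|\le\rho_2\lambda.\tag{4}$$

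### A. Existence and Compactness

Because the target lies on $\partial K$, the usual state-constrained maximum principle can be satisfied by a multiplier concentrated at touchdown. We obtain useful multipliers by penalization instead.

A *trial trajectory* satisfies the constraints of Problem 2, except possibly the cone constraint and the initial position and velocity. Its violation is

$$\Pi=\int_0^{t_f}\operatorname{dist}(r,K)^2\,d\tau+\|(r(t_f),-r'(t_f))-x\|^2 .$$

*Lemma 1:*

a) A sequence of extremals whose initial states converge in $\mathcal D$ has a subsequence converging to an extremal. With the time intervals rescaled to a common length, $r,r',m,\lambda$ converge uniformly and the $p$ are uniformly bounded. Away from $\tau=0$, the $p$ converge uniformly and the $p'$ are uniformly bounded.

b) For $x\in\mathcal D$, every optimal solution of Problem 2 has the same path $r$ and the same fuel as some extremal.

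c) Let $X\subset\mathcal D\setminus\mathcal E$ be compact. Uniformly for $x\in X$ and small $\delta$, a trial trajectory with $\Pi\le\delta^2$ uses fuel at least $V(x)-C\delta^{1/6}$.

*Proof:* a) Along a subsequence, the durations converge, the states converge uniformly, and the controls converge weak-star. Since the limit of $r_0$ is interior to $K$, each $p$ is affine on an interval of fixed length ending at $t_f$. The normalization therefore bounds $p(t_f)$ and $p'(t_f)$, and (4) bounds $p(0)$.

Convexity of $\xi\cdot p$ for three independent $\xi\in K$ now gives the stated bounds and convergence. It also gives convergence of $p'$ almost everywhere and local weak convergence of $dp'$. Conditions 1–3 and the normalization pass to the limit. The limit $p$ extends continuously to $0$, since each $\xi\cdot p$ is bounded and convex.

b) Minimize the fuel plus $j\Pi$ over trial trajectories. A minimizer exists, and the value satisfies $V_j(x)\le V(x)<m_{\rm wet}-m_{\rm dry}$. Hence the mass bound is inactive, $\Pi=O(1/j)$, and $t_f>0$ for large $j$. The maximum principle without state constraints [14] gives condition 2 and

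$$p''=2j\lambda_0(\operatorname{proj}_Kr-r)\in K^*,\qquad \lambda_0=\lambda(0)/\alpha\ge0.\tag{5}$$

It also gives (3), with right side $j\lambda_0\operatorname{dist}(r,K)^2$.

The proof of a) applies as $j\to\infty$, even if $x$ varies and converges in $\mathcal D$. Indeed, (4) still holds at $0$, and $p''$ is orthogonal to $\operatorname{proj}_Kr$. The measures $p''d\tau$ are locally bounded and $\operatorname{dist}(r,K)\to0$ uniformly, so the right side of (3) tends to zero locally in $L^1$. The limit is therefore an extremal. In particular $V_j(x)\to V(x)$ for fixed $x$.

To select a given optimal path $r^*$ of duration $t_f^*$, extend it affinely and add $\int\|r-r^*\|^2d\tau+(t_f-t_f^*)^2$ to the cost. The value is still at most $V(x)$, while every limit uses fuel at least $V(x)$. Thus the minimizers converge to $r^*$. The added terms change (3) and (5) by uniformly vanishing amounts. We subtract the double integral of this change from $p$ when using convexity, and the same argument applies.

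c) For large $j$ and $x\in X$, the minimizers defining $V_j(x)$ have $\lambda(0)\ge c$. Otherwise they would yield an abnormal extremal starting in $X$. The integral

$$\int_0^{t_f}\tau p_v''\,d\tau=t_fp_v'(t_f)-p_v(t_f)+p_v(0)$$

is bounded, so (5) gives $\int\tau\operatorname{dist}(r,K)\,d\tau\le C/j$. Since $\operatorname{dist}(r,K)\le C\tau^2$, it follows that $\int\operatorname{dist}(r,K)^{3/2}d\tau\le C/j$.

The distance is Lipschitz and $\Pi=O(1/j)$, so its supremum is $O(j^{-1/3})$. Transversality at $t_f$ bounds the endpoint error by $C/j$. Hence $\Pi\le Cj^{-7/6}$ and $V_{2j}-V_j\le Cj^{-1/6}$. Summation gives $V-V_j\le Cj^{-1/6}$. A trial trajectory with $\Pi\le\delta^2$ uses fuel at least $V_j-j\delta^2$, and we take $j=1/\delta$. □

### B. Thrust Profile

*Lemma 2:* On every extremal, $\|p\|$ is convex and $r(\tau)\ne0$ for $\tau>0$. At each contact, $S\ge0$ and $n\cdot e>0$, where $n=\nabla\Psi(r)$. Moreover:

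a) In the normal case $S(0)>0$, the set $\{S<0\}$ is an interval (possibly empty), and $S$ has at most two zeros. The vector $p$ vanishes at most once, and only where $S<0$.

b) In the abnormal case $p(0)=0$, the limit $p'(0^+)$ exists and is nonzero, and $S>0$ on $(0,t_f]$.

*Proof:* Suppose $n\in K^*$, $n_v=1$, and $n\cdot r(\tau)=0$. Then $n\cdot r$ has a minimum with zero derivative at $\tau$. Thus $n\cdot T_c\ge mg_0$ on a set of positive measure in every neighborhood of $\tau$. Since $\|n\|\le1/\cos\gamma$, the first inequality in (2) gives $S(\tau)\ge0$. If $p(\tau)\ne0$, the second gives $n\cdot e>k$, and hence $e_v>0$. This includes $\tau=0$.

Where $p\ne0$,

$$d\|p\|'=\frac{\|p'\|^2-(e\cdot p')^2}{\|p\|}\,d\tau+(n\cdot e)\,d\nu\ge0.\tag{6}$$

A continuous nonnegative function that is locally convex where it is positive is convex, so $\|p\|$ is convex. Direct differentiation and (3) give

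$$S'=\|p\|'/m,\qquad \rho_2S(0)=g_0p_v(0).\tag{7}$$

a) From $S(0)\ge0$ we get $p(0)\ne0$. Therefore $p_v(0)>0$ and $S(0)>0$. If $p(\tau)=0$, then $\|p\|$ is nonincreasing on $[0,\tau]$, and

$$S(\tau)\le\|p(0)\|(g_0/\rho_2-1/m_{\rm wet})<0.$$

By (3), $p$ cannot vanish on an interval. By convexity it vanishes at most once.

By (7), it remains to exclude an interval on which $S=0$. There $\|p\|$ is a positive constant, so (6) gives $p'=0$ and (3) gives $p_v=0$. The left end of the maximal interval on which $p$ has this value is $0$ or a contact. This contradicts $e_v>0$.

b) By (4), $p(0)=0$. Thus $\|p\|$ is nondecreasing and $O(\tau)$, and $S>0$ wherever $p\ne0$. The convex function $p_v$ has finite slope at $0$, so $\nu$ is finite and $p'(0^+)$ exists.

Suppose $p'(0^+)=0$. Take any feasible landing $\tilde r$ from any initial state. Align its ignition with that of $r$, and truncate it or extend it by rest to the same duration. Where $p\ne0$, the extremal has burned at full thrust since ignition, so $\|\tilde r''-g\|\le\rho_2/m$. With $\zeta=\tilde r-r$, integration by parts gives

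$$0\ge\int p\cdot\zeta''\,d\tau=(p\cdot\zeta'-p'\cdot\zeta)(t_f)+\int\tilde r\cdot n\,d\nu .$$

The last integral is nonnegative and $p(t_f)\ne0$. All feasible initial states therefore lie in a half-space with $x$ on its boundary, contrary to $x\in\mathcal D$.

Finally, suppose $r(\tau_1)=0$ with $\tau_1>0$. Since $K$ is pointed, $r'(\tau_1)=0$, and (4) gives $\lambda(\tau_1)\ge0$. The function $\lambda$ is nonincreasing, and (3) gives $(p\cdot r'-2p'\cdot r)'=\lambda\Gamma$. Hence $\int_0^{\tau_1}\lambda\Gamma\,d\tau=0$. This forces $\lambda=0$ and $p=0$ on $[0,\tau_1]$, which a) and b) exclude. □

We call the components of $\{S\ge0\}$ *burns*. There are at most two, and they contain all the zeros of $h$.

### C. Behavior at the Vertex and on the Cone

*Lemma 3:*

a) If $S>0$ on $(0,\tau_1]$ and $\tau_1<t_f$, then $\nu((0,\tau_1])\le C\|p'(\tau_1^+)\|$, where $C$ depends only on the constants in (2). In particular, $p'$ is bounded on every extremal.

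b) Either $r\wedge p\ne0$ on all of $(0,t_f]$, or the trajectory lies in a vertical plane through the target. Abnormal extremals are of the second kind.

*Proof:* a) Let $\tau_c\in(0,\tau_1]$ be a contact, and fix $n_c=\nabla\Psi(r(\tau_c))$. On $(0,\tau_c)$, the function $(n_c\cdot r)''$ has the sign of

$$D=n_c\cdot p-g_0m\|p\|/\rho_2.\tag{8}$$

There $p'=p'(\tau_1^+)-u$, with $u\in K^*$ and $\|u\|\ge\nu([\tau_c,\tau_1])$. Since $n_c\cdot u\ge\|u\|\cos2\gamma/\cos\gamma$,

$$D'\le C\|p'(\tau_1^+)\|-\left(\frac{\cos2\gamma}{\cos\gamma}-\frac{g_0m_{\rm wet}}{\rho_2}\right)\nu([\tau_c,\tau_1]).$$

The coefficient in parentheses is positive by (2). If the right side were negative, $(n_c\cdot r)''$ would be nonzero almost everywhere and change sign at most once. But $n_c\cdot r$ has double zeros at $0$ and $\tau_c$, so its second derivative is orthogonal to all affine functions on $(0,\tau_c)$. This is a contradiction. Taking the supremum over $\tau_c$ proves a).

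b) Put $\beta=\Gamma/(m\|p\|)$ and $d\mu=k\,d\nu/\|r_h\|$, so that

$$r_h''=\beta p_h,\qquad dp_h'=-r_h\,d\mu.\tag{9}$$

The quantity $r\wedge p'-r'\wedge p$ is constant, and it vanishes at $0$. Define

$$W=r\wedge r',\quad M=r\wedge p,\quad M_1=r'\wedge p,\quad M_2=r'\wedge p',\quad Q=p\wedge p'.$$

They satisfy a linear system with nonnegative coefficients:

$$W'=\beta M,\quad M'=2M_1,\quad M_1'=M_2,\quad dM_2=\beta Q\,d\tau+W\,d\mu,\quad dQ=M\,d\mu.\tag{10}$$

By Lemma 2, $r''(0^+)$ exists. It lies in $K$, and it is nonzero because $\rho_2>m_{\rm wet}g_0$. Near $0$ we therefore have $r_v\ge c\tau^2$ and $d\mu\le C\tau^{-2}d\nu$. Also $\beta\le C/\tau$ and $M_2=O(\tau)$.

Suppose $Q(0^+)>0$. Then $p(0)\ne0$, so $W=O(\tau^4)$ and $M_2=\beta(0)Q(0^+)\tau+o(\tau)$. All five quantities are positive for small $\tau$. By (10) they are nondecreasing as long as $p\ne0$, and $Q\ge Q(0^+)$ prevents $p$ from vanishing. Thus $M>0$ on $(0,t_f]$. The case $Q(0^+)<0$ is symmetric.

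Suppose $Q(0^+)=0$, as holds for abnormal extremals. Let $Z(\tau)=\sup_{0<s\le\tau}|M_2(s)|/s$. Successive integration in (10) gives

$$|M|+|W|\le CZ\tau^3,\qquad |Q|\le CZ\tau\,\nu((0,\tau]),\qquad Z\le CZ\,\nu((0,\tau]).$$

So all five quantities vanish near $0$, and by Gronwall's inequality they vanish throughout. A zero of $p$ causes no difficulty, because $\mu=0$ near it and $Q$ stays zero. The horizontal parts of $r,r',p,p'$ are therefore parallel at $t_f$. Their components normal to this common direction vanish identically, by (9). □

Let $\mathcal F$ denote either a single normal extremal, or the family of all extremals starting in a compact set $X\subset\mathcal D\setminus\mathcal E$. On a burn, where $r_h\ne0$, define

$$n=\nabla\Psi(r),\qquad \Lambda=\beta\left(\|n\|^2-(n\cdot e)^2\right).$$

*Lemma 4:* Uniformly over $\mathcal F$, we have $\|p\|+\|p'\|\le C$ and $r_v\ge c\tau^2$. The interval $[0,c]$ lies in a burn, $\|p\|\ge c$ on burns, and $\Lambda+|h''|\ge c$ at contacts.

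*Proof:* It suffices to prove the bounds, for large $j$, along any sequence in $\mathcal F$ that converges as in Lemma 1a. The limit is normal, so $S(0)>0$.

Convexity bounds $\|p_j\|'$ from above near $0$, uniformly in $j$. By (7), $S_j\ge S_j(\tau_1)-C\tau_1>0$ on $[0,\tau_1]$, for a small fixed $\tau_1$ and large $j$. Lemma 3a now bounds $p_j'$ uniformly. Hence $p_j$, $S_j$, and $r_j/\tau^2$ converge uniformly on the whole interval. All but the last assertion follow from Lemma 2 for the limit.

At a contact,

$$h''=\frac{\rho_2}{m}\,n\cdot e-g_0-\frac{kW^2}{\|r_h\|^3}.\tag{11}$$

Suppose $\Lambda_j\to0$ at contacts $\tau_j\to\tau_*$. Since $n_j\cdot e_j>0$, we get $n_j\cdot e_j\to1/\cos\gamma$. If $\tau_*>0$, the limit has $p$ parallel to $n$ at $\tau_*$. Then $r\wedge p=0$ there, and $W\equiv0$ by Lemma 3b. If $\tau_*=0$, the uniform Lipschitz bound on $r_j''$ near $0$ gives $W_j=O(\tau_j^4)$. In both cases the last term of (11) tends to zero. Thus $\liminf h_j''\ge\rho_2/m_{\rm wet}-g_0>0$. □

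## IV. Finiteness of the Number of Arcs

A *free arc* has constant thrust magnitude $\rho_1$ or $\rho_2$, with the thrust directed along an affine function of time. A *boundary arc* lies on $\partial K$, has full thrust, and solves the system (15) below.

*Theorem 1:* Assume (2) and let $x\in\mathcal D$. Problems 1 and 2 have the same optimal solutions. Each has a max-min-max throttle profile, with some phases possibly absent, and consists of finitely many free arcs and boundary arcs.

The set $\mathcal E$ is closed in $\mathcal D$ and is contained in $\{r_0\wedge\dot r_0=0\}$. For every compact $X\subset\mathcal D\setminus\mathcal E$, the number of arcs is bounded uniformly over all extremals starting in $X$.

### A. Change of Variables

We first choose coordinates in which the derivatives of $h$ remain analytic at the vertex. On a burn, let $w=(m,p,q)$ with $q=p'$. The acceleration and its derivative are

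$$A=g+\frac{\rho_2}{m}e,\qquad J(w)=A'=-\frac{\alpha\rho_2^2}{m^2}e+\beta\,(q-(e\cdot q)e).$$

Define $\eta=(\eta_1,\eta_2)$ and $R$ by

$$r'=\tau A-\tau^2\eta_1,\qquad R=2r/\tau^2=A+\tau(\eta_2-2\eta_1).$$

Differentiation gives

$$\tau\eta_i'=J-(i+1)\eta_i,\qquad R'=2(\eta_1-\eta_2),\qquad \tau R''=6\eta_2-4\eta_1.\tag{12}$$

On the burn containing $0$,

$$\eta_i(\tau)=\int_0^1s^iJ(w(s\tau))\,ds.\tag{13}$$

By Lemma 4, $w$ and $\eta$ are bounded on burns, and $m,p,R$ are Lipschitz there, uniformly over $\mathcal F$.

Homogeneity gives $n=\nabla\Psi(R)$ and $\nabla^2\Psi(R)R=0$. Since $r'=\tau R+\tau^2R'/2$,

$$h''=n\cdot A+\tfrac12\tau^2\,\nabla^2\Psi(R)[R',R'].$$

Differentiate, using (12) and $n'\cdot A=\nabla^2\Psi(R)[R',A-R]$. The result is $h'''=n\cdot J+\tau B(\tau,m,p,\eta)$ with $B$ analytic. In the derivative of $\tau B$, the vector $\eta'$ occurs only as $\tau\eta'$. Since $J$ is affine in $q$, we obtain

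$$dh'''=\Lambda\,d\nu-f(\tau,w,\eta)\,d\tau.\tag{14}$$

This defines an explicit algebraic function $f$. It is analytic on the open set

$$\Omega=\{(\tau,w,\eta):m>0,\ p\ne0,\ R_h\ne0,\ \Lambda>0\},$$

which includes points with $\tau=0$. If $h$ vanishes on an interval, then $d\nu=(f/\Lambda)\,d\tau$ there, and

$$w'=G(\tau,w,\eta):=(\alpha\rho_2,\ q,\ fn/\Lambda),\qquad \tau\eta_i'=J(w)-(i+1)\eta_i.\tag{15}$$

### B. Counting the Contacts

A *gap* is an interval within one burn with $h>0$ inside and $h=0$ at both ends. At its ends $h'=0$ also, and inside $h''''=-f$ wherever $R_h\ne0$. Along an extremal, $f$ may jump at every contact. Nevertheless, a single polynomial approximates it on all small scales at once.

*Lemma 5:* There is an integer $d$ such that, for every $\delta>0$, some $\omega\in(0,1)$ has the following property, uniformly over $\mathcal F$. For each zero $a$ of $h$ and each side of $a$, there is a polynomial $P(t)=\sum_{i<d}c_it^i$ such that

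$$|f-P(|\tau-a|)|\le\delta\sum_{i<d}|c_i|\ell^i\quad\text{a.e. between $a$ and $b$}.\tag{16}$$

Here $b$ is any other zero of $h$ on that side and in the same burn, whose distance $\ell=|b-a|$ satisfies $\ell\le\omega a$ if $a>0$, or $\ell\le\omega$ if $a=0$.

*Proof:* All suprema are taken between $a$ and $b$, and $\omega$ is small.

Since $b$ is a contact, $\|R_h(b)\|\ge c$. So $R_h$ stays away from zero on the interval, and $h'''$ is bounded there. By Rolle's theorem $h''(b)=O(\ell)$. Lemma 4 then bounds $\Lambda$ from below at $b$, and hence on the interval. Thus $(\tau,w,\eta)$ stays in a fixed compact subset of $\Omega$.

On each gap, Rolle's theorem gives a zero of $h'''$. On the zero set of $h$, we have $h'''=0$ almost everywhere. Therefore

$$Y:=\operatorname{ess\,sup}|h'''|\le\ell\sup|f|.\tag{17}$$

Set $\hat q=q-h'''n/\Lambda$ and $\hat w=(m,p,\hat q)$. By (14), the measure $\nu$ cancels in $d\hat q$. Since $n/\Lambda$ is Lipschitz in time,

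$$\hat w'=G(\tau,\hat w,\eta)+O(Y),\qquad \hat w-w=O(Y).$$

We compare this with an exact solution $(\bar w,\bar\eta)$ of (15).

If $a>0$, use the initial values $(\hat w,\eta)(a)$ and the variable $s=(\tau-a)/a$. The system becomes

$$d\bar w/ds=aG,\qquad d\bar\eta_i/ds=(J-(i+1)\bar\eta_i)/(1+s),$$

which is regular even at $a=0$. Its solution is analytic in $s$ and in $\theta=(a,\hat w(a),\eta(a))$.

If $a=0$, let $s=\tau$ and $\theta=\hat w(0^+)$. Solve $\bar w=\theta+\int_0^\tau G$, with $\bar\eta$ defined from $\bar w$ by (13). This is a contraction on bounded holomorphic functions near $\theta$ in a small disk. Its solution is again analytic in $(\theta,s)$.

In both cases $\theta$ lies in a fixed compact set and does not depend on $b$. Subtracting the integral equations gives $\sup(\|w-\bar w\|+\|\eta-\bar\eta\|)\le CY$. Let $\phi(\theta,s)=\sum_i\phi_i(\theta)s^i$ be the value of $f$ along the comparison solution. By (17), $\sup|f-\phi|\le C\ell\sup|f|$, and hence

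$$\sup|f-\phi|\le C\ell\sup|\phi|.\tag{18}$$

The ring of holomorphic germs at $(\theta_0,0)$ is Noetherian. The ideal $I$ generated by all the $\phi_i$ is therefore generated by $\phi_0,\dots,\phi_{d-1}$ for some $d$. The germ $s^{-d}(\phi-\sum_{i<d}\phi_is^i)$ belongs to $I+(s^j)$ for every $j$, so it belongs to $I$ by Krull's intersection theorem. Thus, locally,

$$\Big|\phi-\sum_{i<d}\phi_is^i\Big|\le C|s|^d\sum_{i<d}|\phi_i|.\tag{19}$$

By Cauchy's estimates this persists for larger $d$. Compactness gives one $d$ and one $C$ for all $\theta$.

Let $P$ be this Taylor polynomial, written in $t=|\tau-a|$. By (18) and (19), the left side of (16) is at most $C\omega\sum|c_i|\ell^i$. □

*Lemma 6:* The number of gaps is bounded over $\mathcal F$.

*Proof:* Apply Lemma 5 with $\delta=(2/5)^d/4$. Fix $a$ and a side, and use the coordinate $t=|\tau-a|$. Consider a gap $(t_1,\ell)$ within the range of that lemma, with $t_1>0$. We claim that no index $i$ satisfies

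$$\sum_{l<d}|c_l|\ell^l\le(1+\delta)|c_i|\ell^i.\tag{20}$$

If one did, then

$$|f-c_it^i|\le3\delta|c_i|\ell^i\quad\text{a.e. on }[0,\ell].\tag{21}$$

First let $\chi_1$ be the probability density proportional to $(t-t_1)^2(\ell-t)^2$ on the gap. Four integrations by parts show that $\int\chi_1h''''$ is a positive multiple of $\int_{t_1}^{\ell}h$. Hence $\int\chi_1f<0$. The mean of $\chi_1$ is at least $\ell/2$, so Jensen's inequality and (21) force $c_i<0$.

Next let $\chi_2\ge0$ be the cubic B-spline of unit integral with knots $0,0,t_1,\ell,\ell$. Its mean is the average of the knots, and $\int\chi_2\,dh'''$ is $24$ times the divided difference of $h$ at the knots [15]. That divided difference is zero. By (14), $\int\chi_2f=\int\chi_2\Lambda\,d\nu\ge0$. However, $c_i<0$ and (21) give

$$\int\chi_2f\le-|c_i|\ell^i\left((2/5)^i-3\delta\right)<0.$$

This proves the claim.

Failure of (20) means that two nonzero terms $|c_l|\ell^l$ have a ratio in $[\delta/d,1]$. This confines $\log_2\ell$ to at most $d^2$ intervals of length $\log_2(d/\delta)$. At most one gap on each side has $t_1=0$. Consequently, there is a uniform $N_0$ with the following property:

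$(*)$ Within the range of Lemma 5, the distances from $a$ to the far ends of gaps meet at most $N_0$ of the intervals $[2^j,2^{j+1})$.

Suppose a window $[\tau_0,(1+\omega)\tau_0]$ contains $2\cdot4^{N_0}$ gaps of one burn. If the convex hull of $N$ gaps is divided into four equal parts, one part contains at least $(N-3)/4$ of them. Repeating this step gives nonempty families of gaps with hulls $I_0\supset\dots\supset I_{N_0}$ and $|I_{j+1}|\le|I_j|/4$.

Let $a$ be an endpoint of $I_{N_0}$. The endpoint of $I_j$ farther from $a$ is the far end of a gap, at a distance between $|I_j|/2$ and $|I_j|$. These $N_0+1$ distances decrease by factors of at least two, contrary to $(*)$. Each window therefore contains boundedly many gaps.

Finally, take $\omega$ so small that $[0,\omega]$ lies in a burn, and apply $(*)$ with $a=0$. The right ends of all gaps lie in $[\omega,t_f]$ or in $N_0$ dyadic intervals. A bounded number of windows covers these sets, and at most one gap crosses the left end of each window. □

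*Proof of Theorem 1:* By Lemma 2, every extremal has $\|T_c\|=\Gamma$ and a max-min-max profile. By Lemma 1b, an optimal solution of Problem 2 has the path and the fuel of an extremal. It satisfies $\Gamma/m\ge\|r''-g\|$, and equality of the fuel shows that both sides have the same integral. So it coincides with that extremal and is feasible for Problem 1. The two problems thus have the same optimal solutions.

The assertions about $\mathcal E$ follow from Lemmas 1a and 3b.

Apart from gaps, $\{h>0\}$ has at most two components: one containing $\{S<0\}$ and one containing $t_f$. On each component $p$ is affine. On an interval where $h=0$, Lemma 4 gives $\Lambda\ge c$, so (15) holds. Lemma 6 now gives finiteness for each normal extremal, and the uniform bound on $X$.

An abnormal extremal lies in a vertical plane, which meets $\partial K$ in two rays. Suppose a gap joins two contacts on the same ray, with normal $n_c$. Then $(n_c\cdot r)''$ takes the signs $+,-,+$ in that order. This is impossible, because $D$ in (8) is concave on the gap: $p$ is affine, and $m\|p\|$ is a product of nonnegative, nondecreasing, convex functions.

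Only finitely many gaps join opposite rays, because $R$ is continuous and nonzero on $[0,t_f]$. On an interval where $h=0$, Eq. (11) with $W=0$ gives $\Lambda>0$, so (15) holds there also. □

## V. A Solution Algorithm

*Theorem 2:* Assume (2), let $g_0,\alpha,\rho_1,\rho_2,m_{\rm dry},m_{\rm wet},k$ be rational, and let $X\subset\mathcal D\setminus\mathcal E$ be compact. There is a deterministic algorithm, depending on these data and on $X$, with the following property. Given a rational $x\in X$ and an integer $L\ge1$, it returns $t_f$ and a piecewise algebraic thrust with $\|T_c\|\in\{\rho_1,\rho_2\}$. The trajectory flown from $x$ under the dynamics (1) satisfies

1) $\operatorname{dist}(r,K)\le2^{-L}$ at all times;

2) the final position and velocity have norm at most $2^{-L}$;

3) the fuel used differs from the global minimum $V(x)$ by at most $2^{-L}$.

The number of bit operations is polynomial in $L$ and the length of $x$.

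The idea is to keep the number of unknowns fixed as $L$ grows. A *pattern* is a list of segments depending on a parameter $\theta$ in a rational box. Each segment has a throttle level $\Gamma\in\{\rho_1,\rho_2\}$, a duration $\Delta(\theta)\ge0$, and an approximate direction $E(\theta,y)$, where $y\in[0,1]$ is normalized time. Both $\Delta$ and $E$ are polynomials with rational coefficients.

*Lemma 7:* In time polynomial in $L$, one can list patterns, with $\dim\theta$ bounded independently of $L$, such that every extremal starting in $X$ is matched by one of them. This means that, for some $\theta$, the segments partition $[0,t_f]$ with the correct throttle, and $\|E-e\|\le2^{-L}$. The estimate may fail on segments of total duration $O(2^{-L})$, on which $E$ is a constant unit vector.

*Proof:* We cut each arc into boundedly many pieces and construct polynomially many patterns for each kind of piece. By Theorem 1, it then suffices to list all concatenations of a bounded number of these, with independent parameters.

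Cut a free arc where $\|p\|$ is least. On each part, $p$ is a positive multiple of $a+bs$, where $s\in[0,1]$ is the normalized distance from the cut, $a\cdot b\ge0$, and $\max\{\|a\|,\|b\|\}=1$. Then

$$\max\{\|a\|,s\}\le\|a+bs\|\le2\max\{\|a\|,s\}.$$

The parameters are $a$, $b$, and the duration. Enumerate the index $i<L$ with $2^{-i-1}\le\|a\|\le2^{-i}$, and use $i=L$ if $\|a\|\le2^{-L}$. On the segment $2^{-l-1}\le s\le2^{-l}$, with $l<L$, the vector $u=2^{\min(i,l)}(a+bs)$ has $\|u\|^2\in[1/4,4]$. Take for $E$ the product of $u$ and a truncated binomial series for $(\|u\|^2)^{-1/2}$ centered at $4$. Degree $O(L)$ suffices. For $s\le2^{-L}$ use a constant direction.

On boundary arcs, $(\tau,w,\eta)$ lies in a fixed compact set $\mathcal Z\subset\Omega$, by Lemma 4. Fix small constants $\omega,\tau_*>0$. Each boundary arc splits into the following pieces:

1) its part in $[0,2^{-L}]$, where we use a constant direction;

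2) boundedly many short pieces $[a,(1+s)a]$ with $s\le\omega$;

3) at most one long piece $[2^{-i},2^{-l}]\subset[2^{-L},\tau_*]$.

For a short piece, the parameters are $(a,w(a),\eta(a))$ and $s$. As in Lemma 5, $e$ is a bounded holomorphic function of these and of $y$ on a fixed complex neighborhood. We cover $\mathcal Z$ by finitely many small rational boxes with $a\ge0$.

For a long piece, enumerate $i$ and $l$, and take $(w,\eta)$ at $a=2^{-i}$ as parameters. By (12),

$$\tau^{j+1}\eta_j(\tau)=a^{j+1}\eta_j(a)+\int_a^\tau t^jJ\,dt .$$

As long as $J$ is bounded, this bounds $\eta$ independently of $a$. Hence $w$ and $R$ change by only $O(\tau_*)$. For small $\tau_*$, solutions with initial values in a fixed complex neighborhood therefore stay, up to time $\tau_*$, in a fixed compact set on which $G$ and $J$ are holomorphic.

Divide each dyadic interval of the long piece into a fixed, sufficiently large number of equal segments. On each, $e$ is again a bounded holomorphic function of the parameters and of $y$, on a neighborhood independent of $i,l,L$.

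In both cases, tensor Chebyshev interpolation of degree $O(L)$ in each variable has error $2^{-L-1}$. The number of variables is fixed, so there are polynomially many nodes. The values at the nodes are found by integrating (15) with Taylor series of order $O(L)$, in $O(L)$ steps of fixed relative length. Each step amplifies errors by a bounded factor, so $O(L)$ extra digits suffice. Rounding the coefficients gives $E$. □

*Proof of Theorem 2:* We use the following result of Renegar [16]. For a fixed number of real variables, a first-order formula in rational polynomial inequalities can be decided in polynomial time. A solution in a given box can also be approximated in polynomial time. The time is measured in the number, degrees, and bit lengths of the polynomials, and in the number of digits requested.

Apply Lemma 7 with $L_1$ in place of $L$, and put $\delta=2^{-L_1}$. For each pattern, the fuel $F(\theta)=\alpha\sum\Gamma\Delta(\theta)$ and the mass are polynomials. Replace $1/m$ by a polynomial accurate to $\delta$ on $[m_{\rm dry}/2,m_{\rm wet}]$. Integrate $g+\Gamma E/m$ twice from touchdown. This gives a path $\tilde r$ that is polynomial in $(\theta,y)$ on each segment.

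For a large constant $C_1$ and a fuel budget $F_0$, impose these conditions:

1) $F(\theta)\le\min\{F_0,\ m_{\rm wet}-m_{\rm dry}\}$.

2) On every segment and for all $y$, $|\|E\|^2-1|\le C_1\delta$ and $\tilde r+(C_1\delta,0,0)\in K$.

3) The ignition state of $\tilde r$ is within $C_1\delta$ of $x$.

This formula has a bounded number of variables and polynomial size. By Theorem 1 and Lemma 7, it is satisfiable for some pattern when $F_0=V(x)$. Bisection on $F_0$ over all patterns therefore finds a solution with $F\le V(x)+\delta$.

Round $\theta$ within its box so that all the polynomials change by at most $\delta$. Polynomially many digits suffice. Return $T_c=\Gamma E/\|E\|$.

The exact trajectory of this thrust, integrated from touchdown, is within $O(\delta)$ of $\tilde r$ in position and velocity. Its violation is $\Pi=O(\delta^2)$. By Lemma 1c its fuel is at least $V(x)-O(\delta^{1/6})$; this bound is immediate if rounding has made the fuel exceed $m_{\rm wet}-m_{\rm dry}$. The trajectory flown from $x$ differs from it by an affine function of size $O(\delta)$. Taking $L_1=6L+O(1)$ completes the proof. □

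*Remark 2:* The time of flight is the sum of the durations, and it is optimized globally with the other parameters. Unimodality of the fuel, uniqueness of the optimum, and nondegeneracy of the junctions are not assumed. □

## VI. Other Second-Order State Constraints

The counting argument applies beyond landing. Let $H(z,\psi)$ be a real analytic Hamiltonian on $U\times\mathbb R^N$, with $U\subset\mathbb R^N$ open, and let $\Psi(z)$ be analytic. Put $\Psi_0=\Psi$ and $\Psi_{i+1}=\{\Psi_i,H\}$, where $\{F,H\}=F_z\cdot H_\psi-F_\psi\cdot H_z$.

*Theorem 3:* Suppose that $\Psi_1$ does not depend on $\psi$, and that $\Lambda=\nabla\Psi_1^TH_{\psi\psi}\nabla\Psi_1>0$ on a compact set $\mathcal Z$. Consider the solutions of

$$\dot z=H_\psi,\qquad d\psi=-H_z\,dt-\nabla\Psi\,d\nu,\qquad \Psi(z)\ge0,$$

that stay in $\mathcal Z$ on a fixed compact time interval, where $\nu\ge0$ is a finite measure supported on $\{\Psi(z)=0\}$. The number of components of this contact set is uniformly bounded.

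*Proof:* The measure term moves $(z,\psi)$ along the Hamiltonian field of $\Psi$, whose orbits are straight lines. Starting from $\{\Psi_1,\Psi\}=0$, the Jacobi identity gives

$$\{\Psi_2,\Psi\}=0,\qquad \{\Psi_3,\Psi\}=-\{\Psi_2,\Psi_1\}=\Lambda,\qquad \{\Lambda,\Psi\}=0.$$

Thus $h=\Psi(z)$ satisfies (14) with $f=-\Psi_4$, and $\nabla\Psi/\Lambda$ is uniformly Lipschitz in time. Set $\hat\psi=\psi+h'''\nabla\Psi/\Lambda$. Up to an error $O(|h'''|)$, the pair $(z,\hat\psi)$ solves the analytic system obtained by putting $d\nu=(f/\Lambda)\,dt$.

The derivation of (17)–(19) now applies at every interior contact $a$, with $s=t-a$, $\ell\le\omega$, and no variables $\eta$. The proof of Lemma 6 then bounds the number of interior gaps in each window of length $\omega$. □

## VII. Conclusions

Under the inequalities (2), minimum fuel landings from $\mathcal D$ have finitely many arcs. On compact sets of nonexceptional initial states their number is uniformly bounded. On these sets, the polynomial-time guarantee obtained in [1] for a convex approximation has a counterpart for the nonconvex, continuous-time, free-time problem itself.

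The following questions remain open.

1) The bound on the number of arcs is not explicit. A small explicit bound would determine the degree in Theorem 2 and could lead to a practical indirect method.

2) Each optimal trajectory from $\mathcal E$ has finitely many arcs, but we have not proved uniformity near $\mathcal E$ or near the boundary of $\mathcal D$.

3) Speed limits and thrust pointing constraints are not covered. Neither are vehicles that violate (2), such as those whose minimum thrust exceeds their weight.
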